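\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{enumitem}
\usepackage{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\def\x{\mathbf{x}}
\def\z{\mathbf{z}}
\def\R{\mathbf{R}}
\def\Y{\mathbf{Y}}
\def\f{\mathbf{f}}
\def\e{\mathbf{e}}
\def\Real{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Reg{{\rm Reg}}
\def\calS{\mathcal{S}}
\def\calD{\mathcal{D}}
\def\calE{\mathcal{E}}
\def\calK{\mathcal{K}}
\def\calN{\mathcal{N}}
\def\xs{\hat{\x}_{\rm SAA}}
\def\xc{\hat{\x}_{\rm cred}}

\title{Credibility versus Wasserstein Robustness for Large Portfolios with Few Stress Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that asset returns follow a known law in normal times, and that a stress regime of probability $q$ is seen through only $m$ observations. A recent proposal guards against overfitting by placing a Wasserstein ball around these observations. We study its out-of-sample regret for mean-variance and mean-CVaR portfolios of $d$ assets, when $m\to\infty$, $m/d\to0$ and $qd/m$ stays bounded. We assume a smooth normal regime, interior optima, stress of moderate severity, and a ground norm that is not tailored to the normal-regime optimum. With short sales, every norm meets the last condition for a generic optimum. If the stress weight is known up to a vanishing relative error, we prove that no order or radius of the ball improves on the sample-average portfolio to leading order, even when chosen with hindsight. A simple credibility portfolio does improve on it, by an unbounded factor when the crash factor is weak relative to the sampling noise. With short sales this portfolio has the minimax order of regret, and it has the exact minimax constant when the strength of the crash factor diverges.
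\end{abstract}

\section{Introduction}

An insurer that selects its assets with the help of scenarios faces an imbalance in its data. Ordinary markets are observed all the time, and a model for them may be treated as known. Stressed markets are rare, and the record often contains far fewer stress episodes than there are assets. \citet{TangYang} call this situation partial ambiguity. The danger is that an optimizer will hedge the accidents of the few recorded episodes, and pay for those hedges in all the normal periods that follow.

To formalize the problem, let the returns of $d$ assets have the law $P=(1-q)P_N+qP_S$. Here $P_N$ is known, and $P_S$ is observed through $m$ independent draws with empirical law $\hat P_S$. The Sample-Average Approximation (SAA) optimizes the portfolio under $(1-q)P_N+q\hat P_S$. \citet{SW} propose Distributionally Robust Optimization (DRO) over an ambiguity set of the form
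\begin{equation}\label{ambi}
\calS=\{(1-t)P_N+tQ \mid t\in I,\ W_k(Q,\hat P_S)\le r(t)\},
\end{equation}
where $W_k$ is the Wasserstein distance of order $k$, $I$ is an interval of weights, and the radius $r$ may vary with the weight. They derive tractable forms for the mean-variance and mean-CVaR problems. In a simulation with ten assets, a suitable radius beats SAA. This leaves open the question that motivates the model: when stress data are scarce, does the ball reduce the damage done by overfitting them?

There are good reasons to expect that it does. Without a known component, Wasserstein DRO acts as a regularizer, see \citet{MEK} and \citet{BCZ}, and it pulls the portfolio toward equal weights, see \citet{PPW}. On the other side, \citet{Lam} shows that in fixed dimension, under smoothness conditions, a large class of such modifications cannot improve on SAA at first order. In that setting SAA is itself efficient, and the possible gains are of smaller order, see \citet{AP} and \citet{GKL}. These results do not address high dimensions and small samples, where DRO is expected to matter most. For regression under distribution shift, \citet{NK} construct instances on which DRO is suboptimal by a dimension-dependent factor. Our question concerns sampling error, and our answer holds for every instance in a class.

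We work with $m\to\infty$, $m/d\to0$ and $qd/m$ bounded. The ratio $qd/m$ is the number of assets per period of history, so histories of length proportional to $d$ are included. We also assume a smooth normal regime, interior optima, and a stress regime whose crash factor is at most comparable to the sampling noise and carries a small share of the total risk. Under these conditions we make three contributions.

First, no choice of $k$ and $r(\cdot)$ improves on SAA to leading order, provided that $I$ pins down $q$ and the ground norm is not tailored to the normal-regime optimum (Theorem \ref{nogo}). The reason is that the adversary moves each scenario to a point where the loss is at least as steep. The optimizer therefore works at least as hard against that same scenario, while the accompanying penalty acts almost orthogonally to the noise. The condition on the norm holds for both models of \citet{SW} when the optimal weights are spread out. With short sales, it holds generically for every norm (Proposition \ref{generic}).

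Second, in contrast with fixed dimension, there is much to gain. A portfolio that gives the stress sample partial credibility has strictly smaller regret (Theorem \ref{cred}). For a history of length proportional to $d$ and a bounded crash factor, its regret is $O(q^2)$, while that of the best Wasserstein portfolio is of order $q$. With short sales it has the minimax order, and the exact minimax constant when the strength of the crash factor diverges (Theorem \ref{lower}).

Third, we identify the part of \eqref{ambi} that can help, namely the left end of $I$. For mean-CVaR with short sales and $qd/m\to0$, a wide interval and a decreasing radius profile reproduce the credibility portfolio to leading order (Theorem \ref{profile}).

Several ingredients are borrowed. The credibility weight is that of \citet{Buhlmann}, estimated in the manner of \citet{JS}; see \citet{Jorion} for shrinkage in portfolio choice. The Bayesian lower bound follows \citet{Pinsker}. Gaussian widths measure the benefit of a convex penalty in \citet{OH}, and a proximal description of in-sample residuals appears in \citet{EK}.

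Section 2 contains the limits of robustness, and Section 3 the credibility portfolio. Section 4 works through an example, and Section 5 concludes with the cases that remain open.

\textbf{Notation:} $\|\cdot\|$ is the Euclidean or operator norm, and $\calN_X(\x)$ is the normal cone of $X$ at $\x$. For a convex function $\varphi$ on $\Real$, $\varphi'$ and $\varphi'_-$ are its right and left derivatives. The Gaussian width of a set $T$ is $w(T)=\E\sup_{v\in T}v'\zeta$, with $\zeta$ standard normal. Limits are taken as $d\to\infty$, and ``with high probability'' means with probability tending to one. The positive constants $c$ and $C$ do not depend on $d$ and may change from line to line.

\section{Robust Portfolios for Mean-Var and Mean-CVaR Disutility}

Let $X\subset\Real^d$ be a closed convex set of portfolios. Write $\z=(\x,a)\in X\times\Real$ and $\Y=-(\R,1)$. We consider disutilities in the optimized certainty equivalent form of \citet{BT}:
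\[
D_P(\x)=\min_a F_P(\x,a),\qquad F_P(\z)=a+\E_P\,\varphi(\z'\Y).
\]
The function $\varphi$ is fixed and is of one of two types.
\begin{itemize}
\item[(V)] $\varphi(y)=y^2/\gamma$ with $\gamma>0$. Up to a positive factor and an additive constant, $D_P$ is then ${\rm Var}(\x'\R)-\gamma\E(\x'\R)$.
\item[(L)] $\varphi$ is convex with $0<\inf\varphi'<1<\sup\varphi'<\infty$. The choice $\varphi(y)=(y+\rho y_+/(1-p))/(1+\rho)$ gives $\E(-\x'\R)+\rho\,{\rm CVaR}_p(-\x'\R)$, up to a positive factor.
\end{itemize}
We abbreviate $F_{P_N}$ and $F_{P_S}$ to $F_N$ and $F_S$. For the true law $P$, the regret is
\[
\Reg(\x)=D_P(\x)-\min_X D_P .
\]

Fix a ground norm for the Wasserstein distance, and let $\Omega$ be its dual norm. A \emph{robust portfolio} is the $\x$-part of a minimizer over $X\times\Real$ of
\begin{equation}\label{J}
J(\z)=\sup_{P'\in\calS}F_{P'}(\z),
\end{equation}
where $J$ is required to be finite on $\Real^{d+1}$. This is the problem solved by the algorithms of \citet{SW}. When $\calS$ is convex, for instance when $I$ is a single point, it is equivalent to minimizing the worst-case disutility.

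Fix a constant $K\ge1$. For $\lambda\in(0,1]$, let $\calD_\lambda$ be the set of all robust portfolios obtained from the sample $\R_1,\dots,\R_m$ as we vary the order $k\in[1,\infty]$, the nonempty set $I\subset[\lambda q,Kq]$ and the function $r:I\to[0,\infty)$. An infimum over $\calD_\lambda$ thus allows tuning with full knowledge of $P$. The choice $I=\{q\}$, $r=0$ gives $\xs$.

We make four assumptions. Portfolios are scaled to have norm of order one, so that the long-only set is $\sqrt d\,\Delta$, with $\Delta$ the probability simplex. Let $E$ be the linear space parallel to the affine hull of $X\times\Real$.

\begin{enumerate}[label=\textbf{A\arabic*.}]
\item \emph{Sizes.} We have $m\to\infty$, $m/d\to0$ and $0<\kappa:=qd/m\le K$. In particular $q\to0$. We put $\delta:=q\sqrt{d/m}=\sqrt{q\kappa}$.

\item \emph{Normal regime.} The space $E$ has codimension at most $K$, and $\|\E_{P_N}\R\R'\|\le K$. The function $F_N$ has a minimizer $\z_0=(\x_0,a_0)$ over $X\times\Real$ that lies in the relative interior, with $\|\z_0\|\le K$ and $\|\x_0\|\ge1/K$. On $\z_0+E$, within distance $1/K$ of $\z_0$, it has a $K$-Lipschitz Hessian. The Hessian $H$ at $\z_0$ has eigenvalues in $[1/K,K]$.

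\item \emph{Stress regime.} Under $P_S$ we have $\R=s(\f+\xi)$. The scale $s>0$ has a fixed law with $\E(s^4+s^{-4})<\infty$, and is independent of $(\f,\xi)$. The variables $v'\xi$ for unit $v$, $\x_0'\f$ and $\|\f\|/B$ have sub-Gaussian norm at most $K$, where
\begin{equation}\label{B}
1\le B^2\le Kd/m,\qquad qB^2\to0 .
\end{equation}
With probability $1-o(1/m)$, the projection of $(\xi,0)$ on $E$ has squared length at least $d/K$. The variable $\x_0'\R$ has a density bounded by $K$. Finally, $F_P$ has a minimizer $\z^*$ over $X\times\Real$ that lies in the relative interior.

\item \emph{Ground norm.} Let $\calK$ be the union of the cones $\Real_+\partial\Omega(\x)+\calN_X(\x)$ over all $\x\in X$ with $\|\x-\x_0\|\le q^{1/4}$. Then
\[
\omega(\x_0):=d^{-1/2}\,w\big(\{v\in\calK:\|v\|\le1\}\big)\to0 .
\]
\end{enumerate}

In A3, $\f$ is a crash factor of strength $B$ and $\xi$ is asset-specific noise. Neither needs to be centered, and they may depend on each other arbitrarily. The scale $s$ admits multivariate $t$ laws with more than four degrees of freedom. Condition \eqref{B} is what we mean by moderate severity.

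Some condition like A4 is needed. If $\x_0$ happens to be the equal-weighted portfolio, then a very large radius returns almost exactly $\x_0$ and fits no noise. The next result shows that such coincidences are exceptional.

\begin{Proposition}\label{generic}
Let $q\to0$.
\begin{enumerate}[label=\roman*.]
\item Let $X$ be $\sqrt d\,\Delta$ or its affine hull, and let the ground norm be the $1$-norm or the $2$-norm. If $\|\x_0\|\le K$ and the empirical law of the numbers $\sqrt d\,x_{0,j}$ converges weakly to an atomless law, then A4 holds.
\item Let $X$ be affine with codimension at most $K$, and take any ground norm in each dimension. Let $\x_0=\bar\x+\nu\zeta_0/\sqrt d$, where $\bar\x\in X$, $\nu>0$ is fixed, and $\zeta_0$ is standard normal on the space parallel to $X$. Then $\omega(\x_0)\to0$ in probability.
\end{enumerate}
\end{Proposition}

To state the main theorem, let $M$ be the symmetric matrix equal to $H^{-1/2}$ on $E$ and to zero on $E^\perp$. Let $\e=(\mathbf 0,1)$. For the $i$-th observation define
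\[
y_i^0=\z_0'\Y_i,\qquad u_i=\varphi'(y_i^0),\qquad l_i=\|M(\xi_i,0)\|^2/d,\qquad \kappa_i=\kappa s_i^2l_i .
\]
Let $A_i(t)$ be the unique solution $\alpha$ of $\alpha\in\partial\varphi(t-\kappa_i\alpha)$, with $A_i=\varphi'$ if $\kappa_i=0$. This is the Yosida approximation of $\partial\varphi$. It is nondecreasing and $1/\kappa_i$-Lipschitz, and $|A_i|\le|\varphi'|$. In case (V), $A_i(t)=2t/(\gamma+2\kappa_i)$. The standardized stress gradients, their signal $U$ and their noise $V$ are
\begin{equation}\label{G}
G_i=M(\e+u_i\Y_i),\qquad g=\E G_i,\qquad U=\|g\|^2,\qquad V=\E\|G_i-g\|^2/m .
\end{equation}

\begin{Theorem}\label{nogo}
Assume A1--A4, and let $\calE=\frac{q}{2m}\sum_{i=1}^m\kappa_iA_i(y_i^0)^2$.
\begin{enumerate}[label=\roman*.]
\item $\Reg(\xs)=\calE(1+o_P(1))$, and with high probability $c\,q^2d/m\le\calE\le C\,q^2d/m$. If $\kappa\to0$, then $\calE=\frac12q^2V(1+o_P(1))$.
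\item For every sequence $\lambda\in(0,1]$,
\[
\inf_{\x\in\calD_\lambda}\Reg(\x)\ \ge\ \big(\lambda^2-o_P(1)\big)\,\Reg(\xs).
\]
\end{enumerate}
\end{Theorem}

A binomial confidence interval for $q$ has relative width of order $m^{-1/2}$, and so corresponds to $\lambda\to1$. In that case radius zero is asymptotically optimal. In the mean-variance model, a positive radius is strictly worse.

\begin{Proposition}\label{amplify}
Assume A1--A4 and $\kappa\to0$. Take type (V), $k=2$, $I=\{q\}$ and the Euclidean ground norm, and put $\sigma_0^2=\E(y_i^0)^2$. For fixed $r_0>0$, the robust portfolios $\hat\x_r$ satisfy
\[
\inf_{r\ge r_0}\Reg(\hat\x_r)\ \ge\ \Big[\big(1+r_0\|\x_0\|/\sigma_0\big)^2-o_P(1)\Big]\Reg(\xs).
\]
\end{Proposition}

Under stronger conditions, reweighting the scenarios does not help either. The following result covers $f$-divergence balls supported on the sample.

\begin{Proposition}\label{divergence}
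Assume A1--A4, $\kappa\to0$, $s\equiv1$, and that $\xi$ is Gaussian. Let $\hat P_\pi$ put mass $\pi_i$ on $\R_i$. Consider the ambiguity sets $\{(1-q)P_N+q\hat P_\pi\mid\pi\in\Pi\}$, where $\Pi$ is any nonempty, compact, convex and permutation-invariant set of probability vectors. Uniformly in $\Pi$, their robust portfolios have regret at least $(1-o_P(1))\Reg(\xs)$.
\end{Proposition}

\subsection{Proofs of Results}

We write points of $\z_0+E$ as $\z=\z_0+M\theta$, with $\theta=\theta(\z)\in E$. Put
\[
\tilde\xi_i=-M(\xi_i,0),\qquad \tilde\f_i=-M(\f_i,1/s_i),\qquad\text{so that}\quad M\Y_i=s_i(\tilde\f_i+\tilde\xi_i).
\]
Let $\Xi$ and $\Phi$ be the matrices with columns $\tilde\xi_i/\sqrt d$ and $\tilde\f_i/\sqrt d$, and let $L={\rm diag}(l_i)$. Let $\bar G$ be the average of the $G_i$. We often use the following consequences of A1 and \eqref{B}:
\[
q=o(\delta),\qquad qB=O(\delta),\qquad B\delta\to0,\qquad \delta=o(q^{1/4}),\qquad d\delta^2=m\kappa^2 .
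\]
Every $o_P$ or $O_P$ term below is bounded by a random variable that does not depend on the ambiguity set or the portfolio.

\subsubsection{Preliminary lemmas}

In case (L), the function $\varphi'$ is bounded and monotone, and $y_i^0$ has a bounded density. Hence
\begin{equation}\label{osc}
{\rm osc}_i(\eta):=\varphi'(y_i^0+\eta)-\varphi'_-(y_i^0-\eta)\quad\text{satisfies}\quad \E\,{\rm osc}_i(\eta)\le C\eta .
\end{equation}

\begin{lemma}\label{moments}
Assume A1--A3.
\begin{enumerate}[label=\roman*.]
\item $G_i=G_i^f+G_i^\xi$, where $\E\|G_i^f\|^2\le CB^2$ and $\E(v'G_i^\xi)^2\le C\|v\|^2$ for all $v$. In particular $U\le CB^2$.
\item $cd/m\le V\le Cd/m$. Both $m^{-2}\sum\|G_i\|^2$ and $dm^{-2}\sum s_i^2l_iu_i^2$ equal $V(1+o_P(1))$.
\item With high probability $c\delta^2\le\calE\le C\delta^2$. If $\kappa\to0$, then $\sum s_i^2(A_i(y_i^0)-u_i)^2=o_P(m)$ and $\calE=\frac12q^2V(1+o_P(1))$.
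\end{enumerate}
\end{lemma}

\begin{proof}
Take $G_i^\xi=u_is_i\tilde\xi_i$. We have $|u_i|\le C(1+s_i)\chi_i$, where $\chi_i=1+|\x_0'(\f_i+\xi_i)|$. The variables $\chi_i$, $l_i$, $\|\f_i\|/B$ and $v'\tilde\xi_i$ for unit $v$ are jointly independent of $s_i$. Each of their moments is bounded uniformly in $d$. Since $\E s^4<\infty$, part i follows, and $s_i^2(1+l_i)u_i^2$ is uniformly integrable.

The weak law of large numbers therefore applies to $s_i^2l_iu_i^2$ and to the smaller variables $s_i^2l_iA_i(y_i^0)^2$. Their means are bounded below. Indeed, with probability at least $1/2$, all of $s_i$, $l_i$ and $|y_i^0|$ lie in a fixed interval $[c,C]$, and then $|A_i(y_i^0)|$ is bounded below. Since $B^2=o(d)$, the terms $G_i^f$ and $g$ are negligible in mean square beside $G_i^\xi$. This gives part ii. It also gives the order of $\calE=\frac{\delta^2}{2m}\sum s_i^2l_iA_i(y_i^0)^2$.

If $\kappa\to0$, then $A_i(y_i^0)-u_i\to0$ in probability. This follows from the explicit formula in case (V), and from $|A_i(y_i^0)-u_i|\le{\rm osc}_i(C\kappa_i)$ in case (L). Uniform integrability completes part iii.
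\end{proof}

\begin{lemma}\label{regret}
Assume A1--A3, and put $Q(\x)=\frac12\min_a\|\theta(\x,a)+qg\|^2$. Let $\eta$ be either $qB$ or $\delta$, and fix $C_1$. Uniformly over $\x\in X$ with $\min\{\Reg(\x),Q(\x)\}\le C_1\eta^2$,
\[
\|\x-\x_0\|=O(\eta),\qquad \Reg(\x)=Q(\x)+o(\eta^2).
\]
Moreover, $\theta^*:=\theta(\z^*)=-qg+o(qB)$.
\end{lemma}

\begin{proof}
Let $\|\theta\|=O(\eta)$. By A2, $F_N(\z)-F_N(\z_0)=\frac12\|\theta\|^2+O(\eta^3)$. The variable $\epsilon=\theta'M\Y_1$ has $L^2$-norm $O(B\eta)=o(1)$. By convexity and the Cauchy--Schwarz inequality,
\[
0\le F_S(\z)-F_S(\z_0)-g'\theta\le\E\big[|\varphi'(y_1^0+\epsilon)-u_1|\,|\epsilon|\big]=o(B\eta),
\]
where in case (L) we used \eqref{osc}. Since $qB=O(\eta)$, we obtain
\[
F_P(\z)-F_P(\z_0)+\tfrac12q^2U=\tfrac12\|\theta+qg\|^2+o(\eta^2),
\]
uniformly on each ball in $E$ about the origin whose radius is a fixed multiple of $\eta$. The left side is convex, and $\|qg\|=O(\eta)$. Its minimum over $E$ is therefore attained within $o(\eta)$ of $-qg$ and equals $o(\eta^2)$. Likewise, its sublevel sets at height $O(\eta^2)$ lie within $O(\eta)$ of the origin. Being an interior minimizer, $\z^*$ minimizes $F_P$ over all of $\z_0+E$. Minimizing the last display over $a$ proves the claims.
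\end{proof}

The next lemma says that the noise vectors are nearly orthogonal to one another, to the crash factor, and to every force that the penalty or the constraints can exert near $\x_0$.

\begin{lemma}\label{geometry}
Assume A1--A3. With high probability, $c\le l_i\le C$ for all $i$. Moreover,
\[
\|\Xi'\Xi-L\|=o_P(1),\qquad \|\Phi\|=O_P(B\sqrt{m/d})=O_P(1),\qquad \|\Xi'\Phi\|=o_P(1),
\]
and $\|\Xi'v\|=o_P(\|v\|)$ for any nonrandom $v$. If A4 also holds, then $\|\Xi'M(v,0)\|\le o_P(1)\|M(v,0)\|$ uniformly over $v\in\calK$.
\end{lemma}

\begin{proof}
The lower bound on $l_i$ follows from A3. The upper bound follows from the usual net estimate ${\rm P}(\|\xi\|>C\sqrt d)\le e^{-d}$.

Let $T$ be a subset of the unit ball. The process $\sum_ib_i(\tilde\xi_i-\E\tilde\xi_i)'v$, indexed by $\|b\|\le1$ and $v\in T$, has sub-Gaussian increments in the Euclidean metric. As $\|\E\tilde\xi_i\|\le C$, Theorem \ref{talagrand} in the Appendix gives
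\begin{equation}\label{chevet}
\E\sup_{v\in T}\|\Xi'v\|\le C\big(\sqrt m+w(T)\big)/\sqrt d .
\end{equation}
Taking $T$ to be one point handles nonrandom $v$. Taking the whole ball gives $\E\|\Xi\|\le C$.

The set $\calK$ is stable under projection on the space parallel to $X$, because every normal cone contains the orthogonal complement of that space. This projection does not change $M(v,0)$, and afterwards $\|M(v,0)\|\ge c\|v\|$. A linear map increases Gaussian width by at most its norm. So A4 and \eqref{chevet} give the last assertion.

Let $\Xi_1$ keep each column of $\Xi$ independently with probability $1/2$ and replace the others by zero, and put $\Xi_2=\Xi-\Xi_1$. Then $\Xi'\Xi-L$ is four times the average of $\Xi_1'\Xi_2$ over this selection. Condition on the selection and on $\Xi_2$, and apply \eqref{chevet} to the unit ball of the range of $\Xi_2$, which has width at most $\sqrt m$. This gives $\E\|\Xi'\Xi-L\|\le C\sqrt{m/d}$.

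Finally, $\E\|\tilde\f_i\|^4\le CB^4$, which bounds the Frobenius norm of $\Phi$. By independence, each off-diagonal entry of $\Xi'\Phi$ has second moment at most $CB^2/d^2$, and these moments sum to $O(m/d)$. With high probability the diagonal entries are at most $C\max_i\|\tilde\f_i\|/\sqrt d$ in modulus. This is $O_P(m^{1/4}B/\sqrt d)=O_P(m^{-1/4})$.
\end{proof}

\begin{lemma}\label{slopes}
Assume A1--A3 and $\kappa\to0$, and that either $\varphi$ is of type (L) or $s\equiv1$. Fix $C_1$. Uniformly over $\|\theta(\z)\|\le C_1\delta$ and $\hat u_i\in\partial\varphi(\z'\Y_i)$,
\[
\sum_i|\z'\Y_i-y_i^0|=o_P(m),\qquad \sum_is_i^2(\hat u_i-u_i)^2=o_P(m).
\]
\end{lemma}

\begin{proof}
We have $\sum(\z'\Y_i-y_i^0)^2/s_i^2=d\|(\Xi+\Phi)'\theta\|^2=O_P(m\kappa^2)$. The Cauchy--Schwarz inequality gives the first claim. The second claim is immediate in case (V) with $s\equiv1$. In case (L), fix $\eta>0$. All but $o_P(m)$ indices satisfy $|\hat u_i-u_i|\le{\rm osc}_i(\eta)$. Now use \eqref{osc}, the boundedness of $\varphi'$ and $\E s^4<\infty$, and let $\eta\to0$.
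\end{proof}

\subsubsection{Proof of Theorem \ref{nogo}}

Let $\z=(\x,a)\in X\times\Real$ and $\alpha\in\Real^m$, and write $y_i=\z'\Y_i$. Call the pair $(\z,\alpha)$ \emph{stationary} if, for some subgradient $\nabla F_N(\z)$ and some $v\in\Real_+\partial\Omega(\x)+\calN_X(\x)$,
\begin{equation}\label{stat}
\Big\|(1-q)\nabla F_N(\z)+\frac qm\sum_i\alpha_i\Y_i+(v,0)\Big\|\le3Kq .
\end{equation}
The multiplier $\alpha_i$ measures how hard the portfolio is pushed by scenario $i$. SAA yields a stationary pair with $\alpha_i\in\partial\varphi(y_i)$ and $v\in\calN_X(\x)$. We first show that transport can only strengthen the multipliers.

\begin{lemma}\label{outward}
For large $d$, every element of $\calD_\lambda$ is a limit of the portfolios of stationary pairs that satisfy, with $\lambda'=(1-q)\lambda$,
\begin{equation}\label{dom}
\alpha_i\ge\lambda'\varphi'_-(y_i)\ \text{ if }\varphi'_-(y_i)>0,\qquad
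\alpha_i\le\lambda'\varphi'(y_i)\ \text{ if }\varphi'(y_i)<0 .
\end{equation}
\end{lemma}

\begin{proof}
A law in the Wasserstein ball is obtained by moving each $\R_i$ a random distance $T_i\ge0$, subject to $(m^{-1}\sum\E T_i^k)^{1/k}\le r(t)$, with the usual reading for $k=\infty$. Such a move changes $y_i$ by at most $T_i\Omega(\x)$, and this change can be attained with either sign. Put $\langle y\rangle=|y|$ in case (V) and $\langle y\rangle=y$ in case (L). Then $J$ is the supremum, over all admissible $t$ and $(T_i)$, of the finite convex functions
\begin{equation}\label{pieces}
(1-t)F_N(\z)+ta+\frac tm\sum_i\E\,\varphi\big(\langle y_i\rangle+T_i\Omega(\x)\big).
\end{equation}

Let $\hat\z$ minimize $J$, and let $\mathcal B$ be the part of $X\times\Real$ within distance one of $\hat\z$. Take $0<\epsilon<q/2$. By Theorem \ref{fan} in the Appendix, some finite convex combination $\bar J$ of the functions \eqref{pieces} has
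\[
\min_{\mathcal B}\bar J\ge J(\hat\z)-\epsilon^2\ge\bar J(\hat\z)-\epsilon^2 .
\]
A minimizer $\z$ of $\bar J+\epsilon\|\cdot-\hat\z\|$ over $\mathcal B$ thus lies within $\epsilon$ of $\hat\z$. By convexity it is also a minimizer over $X\times\Real$.

We can write
\[
\bar J(\z)=(1-\bar t)F_N(\z)+\bar ta+\frac1m\sum_i\Psi_i(y_i,\Omega(\x)),\qquad \bar t\in[\lambda q,Kq].
\]
Here $\Psi_i(y,\sigma)$ is a mixture, of total mass $\bar t$, of the functions $\varphi(\langle y\rangle+T\sigma_+)$ with $T\ge0$. It is convex, and nondecreasing in $\sigma$. If $\varphi'_-(y)>0$, then $\langle\cdot\rangle$ is the identity near $y$, so every subgradient of $\Psi_i(\cdot,\sigma)$ at $y$ is at least $\bar t\varphi'_-(y)$. The inequality $\varphi'(y)<0$ occurs only in case (V), and then by symmetry every subgradient is at most $\bar t\varphi'(y)$.

Treat $\sigma$ as a variable subject to $\sigma\ge\Omega(\x)$. The Karush--Kuhn--Tucker conditions give such subgradients $\psi_i$, and a vector $v\in\Real_+\partial\Omega(\x)+\calN_X(\x)$, with
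\[
\Big\|(1-\bar t)\nabla F_N(\z)+\bar t\e+\frac1m\sum_i\psi_i\Y_i+(v,0)\Big\|\le\epsilon .
\]
Multiplying by $(1-q)/(1-\bar t)\in[1-q,2]$ gives \eqref{stat} and \eqref{dom}. Now let $\epsilon\to0$.
\end{proof}

Next we show that, for any competitive portfolio, the stationarity condition splits into $m$ scalar equations. Given $\alpha$, define
\[
b_i=\delta s_i\alpha_i/\sqrt m,\qquad\text{so that}\qquad \frac qm\sum_i\alpha_iM\Y_i=(\Xi+\Phi)b .
\]

\begin{lemma}\label{decouple}
Assume A1--A4 and fix $C_1$. The following statements hold uniformly over stationary pairs with $\Reg(\x)\le C_1\delta^2$. We write $\tilde v=M(v,0)$.
\begin{enumerate}[label=\roman*.]
\item $\|\theta\|+\|b\|+\|\tilde v\|=O_P(\delta)$, and $\theta+(\Xi+\Phi)b+\tilde v=o_P(\delta)$.
\item $\Reg(\x)\ge\frac12b'Lb-o_P(\delta^2)$.
\item $y_i=t_i-\kappa_i\alpha_i$, where $t_i=y_i^0+s_i\tilde\f_i'\theta+s_i\sqrt d\,\epsilon_i$ and $\|\epsilon\|=o_P(\delta)$.
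\item $\sum_is_i^2\big(A_i(t_i)-A_i(y_i^0)\big)^2=o_P(m)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Part i.} By Lemma \ref{regret}, $\|\x-\x_0\|=O(\delta)$, so $v\in\calK$ for large $d$. Put $\Gamma=(1-q)M\nabla F_N(\z)$. Then \eqref{stat} gives
\begin{equation}\label{white}
\Gamma+(\Xi+\Phi)b+\tilde v=O(q).
\end{equation}
Multiplying by $\Xi'$ and using Lemma \ref{geometry}, we get
\begin{equation}\label{proj}
\|\Xi'\Gamma+Lb\|\le o_P(1)(\|b\|+\|\tilde v\|)+O_P(q).
\end{equation}
Together, \eqref{white} and \eqref{proj} give $\|b\|+\|\tilde v\|\le O_P(1)(\|\Gamma\|+q)$.

It remains to locate $a$. Since $\frac qm|\sum\alpha_i|\le\|b\|(\sum s_i^{-2}/d)^{1/2}$, the last coordinate of \eqref{stat} gives
\begin{equation}\label{aeq}
|\partial_aF_N(\z)|\le o_P(1)\|\Gamma\|+O_P(q).
\end{equation}
By A2 there is a constant $c_0>0$ such that, whenever $\|\z-\z_0\|\le c_0$,
\begin{equation}\label{local}
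{\rm sign}(a-a_0)\,\partial_aF_N(\z)\ge c|a-a_0|-C\|\x-\x_0\|,\qquad \|\Gamma\|\le C\|\z-\z_0\| .
\end{equation}
In case (V), $F_N$ is quadratic and \eqref{local} holds everywhere. In case (L), $\Gamma$ is bounded, so the right side of \eqref{aeq} is $o_P(1)$. If $|a-a_0|>c_0/2$, then \eqref{local} and monotonicity in $a$ give $|\partial_aF_N(\z)|\ge c$. With high probability this is impossible, so \eqref{local} applies in this case too.

Now \eqref{aeq} and \eqref{local} give $\|\z-\z_0\|=O_P(\delta)$. Hence $\Gamma=\theta+o_P(\delta)$, and part i follows from \eqref{white}.

\emph{Parts ii and iii.} Equation \eqref{proj} now reads
\[
\Xi'\theta=-Lb+\epsilon,\qquad \|\epsilon\|=o_P(\delta).
\]
Substituting this in $y_i=y_i^0+s_i(\tilde\f_i+\tilde\xi_i)'\theta$ gives part iii. Changing $a$ moves $\theta$ along a nonrandom unit vector $h$. So $2Q(\x)=\|\theta+qg+\tau h\|^2$ for some $\tau=O_P(\delta)$. By Lemma \ref{geometry},
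\[
\Xi'(\theta+qg+\tau h)=-Lb+o_P(\delta),\qquad \|L^{-1/2}\Xi'\|=1+o_P(1).
\]
Therefore $2Q(\x)\ge b'Lb-o_P(\delta^2)$, and Lemma \ref{regret} gives part ii.

\emph{Part iv.} We remove the two perturbations in $t_i$ in turn. Since $A_i$ is $1/\kappa_i$-Lipschitz, removing $s_i\sqrt d\,\epsilon_i$ changes $s_iA_i$ by at most $\sqrt d|\epsilon_i|/(\kappa l_i)$. The squares of these changes sum to $o_P(d\delta^2/\kappa^2)=o_P(m)$.

For the other perturbation we may assume $\|\theta\|\le C_2\delta$ with $C_2$ fixed. Its modulus is then at most $\eta_i=C_2\delta\|s_i\tilde\f_i\|$, and $\E(1+s_i^2)\eta_i^2=O(B^2\delta^2)\to0$. In case (V) this suffices, because $A_i$ is $2/\gamma$-Lipschitz. In case (L), separating $\kappa_i\ge\sqrt{\eta_i}$ from $\kappa_i<\sqrt{\eta_i}$ gives
\[
A_i(y_i^0+\eta_i)-A_i(y_i^0-\eta_i)\le2\sqrt{\eta_i}+{\rm osc}_i(\eta_i+C\sqrt{\eta_i}).
\]
The left side is bounded, and by \eqref{osc} it tends to zero in probability. So its product with $s_i$ tends to zero in $L^2$.
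\end{proof}

We can now prove the theorem. Let $b^\circ$, $b^u$ and $\tilde b$ be the vectors $b$ that correspond to the multipliers $A_i(y_i^0)$, $u_i$ and $A_i(t_i)$. Then $\calE=\frac12(b^\circ)'Lb^\circ$, and Lemma \ref{decouple} iv says that $\|\tilde b-b^\circ\|=o_P(\delta)$.

\textbf{Lower bound.} Take a stationary pair that satisfies \eqref{dom} and has $\Reg(\x)\le C_1\delta^2$. We claim that
\begin{equation}\label{compare}
|\alpha_i|\ge\lambda'|A_i(t_i)|\quad\text{for every }i.
\end{equation}
Suppose that $A:=A_i(t_i)>0$ and $\alpha_i<\lambda'A$. Then $y_i=t_i-\kappa_i\alpha_i>t_i-\kappa_iA$. As $A\in\partial\varphi(t_i-\kappa_iA)$, we get $\varphi'_-(y_i)\ge A>0$, and \eqref{dom} gives $\alpha_i\ge\lambda'A$, a contradiction. The case $A<0$ is symmetric.

By \eqref{compare} and Lemma \ref{decouple} ii, $\Reg(\x)\ge\lambda^2\calE-o_P(\delta^2)$. By Lemma \ref{moments} we may choose $C_1$ so that $\calE\le C_1\delta^2$ with high probability. The bound then holds trivially for pairs with larger regret. Lemma \ref{outward} and the continuity of $\Reg$ give
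\begin{equation}\label{lb}
\inf_{\x\in\calD_\lambda}\Reg(\x)\ge\lambda^2\calE-o_P(\delta^2).
\end{equation}

\textbf{Upper bound for SAA.} By convexity, the SAA objective at $\z$ exceeds its value at $\z_0$ by at least
\[
(1-q)\big(F_N(\z)-F_N(\z_0)\big)+q\bar G'\theta .
\]
Since $\E\|q\bar G\|^2=q^2(U+V)=O(\delta^2)$, with high probability a minimizer exists, and it has $\|\theta\|=O_P(\delta)$. By Lemma \ref{regret} its regret is $O_P(\delta^2)$, so Lemma \ref{decouple} applies. Here $\alpha_i\in\partial\varphi(t_i-\kappa_i\alpha_i)$, and therefore $b=\tilde b=b^\circ+o_P(\delta)$.

By Lemma \ref{moments} i,
\[
\Phi b^u=qg+O_P(q+qB/\sqrt m)=qg+o_P(\delta).
\]
Moreover, $\Phi(b^\circ-b^u)=o_P(\delta)$. To see this, note that $(B^2m/d)\kappa=qB^2\to0$. So every subsequence has a further subsequence on which $B^2m/d\to0$ or $\kappa\to0$. In the first case $\|\Phi\|=o_P(1)$. In the second, $b^\circ-b^u=o_P(\delta)$ by Lemma \ref{moments} iii.

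Lemmas \ref{regret} and \ref{decouple} i now give
\[
\theta^*-\theta=\Xi b^\circ+\tilde v+o_P(\delta).
\]
Because $v\in\calN_X(\x)$, we have $\tilde v'(\theta^*-\theta)\le0$. With Lemma \ref{geometry} this yields $\|\tilde v\|^2\le o_P(\delta)\|\tilde v\|$. Hence $\theta+qg=-\Xi b^\circ+o_P(\delta)$, and Lemma \ref{regret} gives $\Reg(\xs)\le\calE+o_P(\delta^2)$.

The reverse inequality is \eqref{lb} with $\lambda=1$. Lemma \ref{moments} iii completes part i, and part ii follows from \eqref{lb}. \qed

\subsubsection{Proof of Proposition \ref{generic}}

Put $\epsilon=q^{1/4}$.

\emph{Part i.} If $\|\x-\x_0\|\le\epsilon$, the empirical laws of $\sqrt d\,x_j$ and $\sqrt d\,x_{0,j}$ are within $W_2$-distance $\epsilon$. They therefore have the same atomless limit, uniformly in $\x$. It follows that at most $n_d=o(d)$ coordinates of any such $\x$ share a common value.

A normal vector to $X$ at $\x$ is a multiple of $\mathbf 1$ plus a vector supported on the zero coordinates. A subgradient of $\|\cdot\|_\infty$ is supported on the coordinates of largest modulus, and that of $\|\cdot\|$ is a multiple of $\x$. So every $v\in\calK$ has the form
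\[
v=\beta_1\x+\beta_2\mathbf 1/\sqrt d+v_1,
\]
where $v_1$ has at most $3n_d$ nonzero entries.

There are two disjoint compact intervals, each containing a fixed positive fraction of the numbers $\sqrt d\,x_j$. Looking at these coordinates outside the support of $v_1$ gives $\|v\|^2\ge c(\beta_1^2+\beta_2^2)$. Thus $\|v\|\le1$ forces $|\beta_1|+|\beta_2|+\|v_1\|\le C$. Writing $\x=\x_0+(\x-\x_0)$, we see that the width in A4 is at most
\[
C\Big(1+\epsilon\sqrt d+\sqrt{n_d\log(ed/n_d)}\Big)=o(\sqrt d).
\]

\emph{Part ii.} Let $\zeta$ be an independent copy of $\zeta_0$, let $\vartheta=\sqrt\epsilon$, and put
\[
\x_1=\bar\x+\nu(\zeta_0\cos\vartheta+\zeta\sin\vartheta)/\sqrt d .
\]
The pair $(\x_0,\x_1)$ is exchangeable. Let $T_0$ and $T_1$ be the sets whose widths define $\omega(\x_0)$ and $\omega(\x_1)$.

If $v\in\Real_+\partial\Omega(\x)+\calN_X(\x)$, and $\tilde\x\in X$ has $\Omega(\tilde\x)\le\Omega(\x)$, then $v'(\tilde\x-\x)\le0$. Of any two points, one near $\x_0$ and one near $\x_1$, one has the larger value of $\Omega$. Therefore
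\[
\min\Big\{\sup_{v\in T_0}v'(\x_1-\x_0),\ \sup_{v\in T_1}v'(\x_0-\x_1)\Big\}\le2\epsilon .
\]
By Gaussian concentration and the bounded codimension, $d^{-1/2}\sup_{v\in T_0}v'\zeta=\omega(\x_0)+o_P(1)$. So the first supremum is at least $\nu(\omega(\x_0)-o_P(1))\sin\vartheta-O_P(\vartheta^2)$. The same holds for the second with $\omega(\x_1)$. Dividing by $\sin\vartheta$ shows that $\min\{\omega(\x_0),\omega(\x_1)\}\to0$ in probability.

Since $\cos\vartheta>0$, the points $\x_0$ and $\x_1$ are conditionally i.i.d.\ given a common Gaussian component. By Jensen's inequality, for every $t>0$,
\[
{\rm P}(\omega(\x_0)>t)^2\le{\rm P}\big(\min\{\omega(\x_0),\omega(\x_1)\}>t\big)\to0 .
\]
This completes the proof. \qed

\subsubsection{Proof of Proposition \ref{amplify}}

Put $\hat\sigma^2=m^{-1}\sum y_i^2$ and $\Lambda_0=1+r_0\|\x_0\|/\sigma_0$, which is bounded. Maximizing \eqref{pieces} over $(T_i)$ recovers the formula of \citet{SW}:
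\[
J(\z)=(1-q)F_N(\z)+qa+\frac q\gamma\big(\hat\sigma+r\|\x\|\big)^2 .
\]
A minimizer yields a stationary pair. If $\hat\sigma>0$, its multipliers are $\alpha_i=2\Lambda y_i/\gamma$, where $\Lambda=1+r\|\x\|/\hat\sigma$. As before, we may assume $\Reg(\x)\le C_1\delta^2$ for a large fixed $C_1$. Lemma \ref{decouple} iii gives
\[
y_i=\frac{\gamma t_i}{\gamma+2\Lambda\kappa_i},\qquad \alpha_i=\frac{2\Lambda t_i}{\gamma+2\Lambda\kappa_i},
\]
and these formulas hold with $\Lambda=\infty$ when $\hat\sigma=0$.

With high probability $\gamma+2\kappa_i\ge c\sqrt\kappa\,s_i$ for all $i$, so that
\[
|y_i|\le|y_i^0|+|s_i\tilde\f_i'\theta|+C\sqrt{d/\kappa}\,|\epsilon_i| .
\]
Hence $\hat\sigma\le\sigma_0+o_P(1)$, and $\Lambda\ge\Lambda_0-o_P(1)$. Since $|\alpha_i|$ increases with $\Lambda$,
\[
|\alpha_i|\ge(\Lambda_0-o_P(1))\,|A_i(t_i)|\,\frac{\gamma+2\kappa_i}{\gamma+2\Lambda_0\kappa_i}.
\]
The last fraction lies in $(0,1]$ and tends to one in probability. Lemma \ref{decouple} ii and iv, with the uniform integrability from Lemma \ref{moments}, give $\Reg(\x)\ge\Lambda_0^2\calE-o_P(\delta^2)$. \qed

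\subsubsection{Proof of Proposition \ref{divergence}}

Since $\Pi$ is compact and convex, a minimizer $\z$ is part of a saddle point $(\z,\pi)$. It yields a stationary pair with $\alpha_i=m\pi_i\hat u_i$ and $\hat u_i\in\partial\varphi(y_i)$. We may assume $\Reg(\x)\le C_1\delta^2$, so $\|\alpha\|=O_P(\sqrt m)$ by Lemma \ref{decouple} i. Let $\check u_i$ be the element of $\partial\varphi(y_i)$ of least modulus. By Lemma \ref{slopes}, both $\hat u$ and $\check u$ are within $o_P(\sqrt m)$ of $u$.

The vector $\pi$ maximizes $\sum\pi_i\varphi(y_i)$ over a permutation-invariant set, so it is ordered like the values $\varphi(y_i)$. Also, $\check u_i^2$ is a nondecreasing function of $\varphi(y_i)$. Chebyshev's sum inequality gives
\[
\alpha'u\ge m\sum_i\pi_i\check u_i^2-o_P(m)\ge\|\check u\|^2-o_P(m)=\|u\|^2-o_P(m).
\]
Thus $\|\alpha\|^2\ge2\alpha'u-\|u\|^2\ge\|u\|^2-o_P(m)$. By Gaussian concentration, all the $l_i$ agree up to $o_P(1)$. Lemma \ref{decouple} ii and Lemma \ref{moments} ii give $\Reg(\x)\ge\frac12q^2V-o_P(\delta^2)$. Theorem \ref{nogo} i completes the proof. \qed

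\section{Credibility Portfolio}

By Lemma \ref{regret}, the stress regime shifts the optimum by about $-qg$ in standardized coordinates. Choosing a portfolio thus amounts to estimating the vector $g$ from $G_1,\dots,G_m$. The mean squared error of $Z\bar G$ is $Z^2V+(1-Z)^2U$, which is smallest at the B\"uhlmann weight $Z=U/(U+V)$. Algorithm \ref{algo} estimates this weight from the sample. It has no tuning parameter, and it uses neither $B$ nor the decomposition in A3.

\begin{algorithm}
\caption{Credibility Portfolio}\label{algo}
\begin{algorithmic}[1]
\State Compute the normal-regime optimum $\z_0$ and the matrix $M$.
\State Compute $G_1,\dots,G_m$ from \eqref{G}, and their average $\bar G$.
\State Set $\hat U=\frac1{m(m-1)}\sum_{i\ne j}G_i'G_j$ and $\hat Z=\hat U_+/\|\bar G\|^2$, with $0/0=0$.
\State Project $-q\hat Z\bar G$ on $\{\theta\in E:\z_0+M\theta\in X\times\Real\}$, and call the result $\hat\theta$.
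\State \textbf{Return} the $\x$-part $\xc$ of $\z_0+M\hat\theta$.
\end{algorithmic}
\end{algorithm}

\begin{Theorem}\label{cred}
Under A1--A3,
\begin{equation}\label{credbound}
\Reg(\xc)\le\frac{q^2}2\cdot\frac{UV}{U+V}+o_P(q^2B^2).
\end{equation}
If A4 also holds and $\lambda\to1$, then
\begin{equation}\label{ratio}
\Reg(\xc)\le\Big(\frac U{U+V}+o_P(1)\Big)\inf_{\x\in\calD_\lambda}\Reg(\x).
\end{equation}
The factor $U/(U+V)$ is bounded away from one, and it tends to zero if $B^2=o(d/m)$.
\end{Theorem}

No other method, robust or not, does better in the minimax sense.

\begin{Theorem}\label{lower}
Assume A1 and A2 with $X$ affine. Let $B$ satisfy \eqref{B}, fix $\sigma>0$, and put $V_0=\sigma^2d/m$. There is a prior on stress laws with the following properties. With high probability $P_S$ satisfies A3, with a constant depending only on $K$, $\sigma$ and $\varphi$. Also,
\[
U=B^2(1+o_P(1))+O(1),\qquad V=V_0(1+o_P(1)).
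\]
Under this prior, every portfolio $\hat\x$ computed from the sample satisfies
\[
\Reg(\hat\x)\ge(1-o_P(1))\,\frac{q^2}2\cdot\frac{B^2V_0}{B^2+V_0}.
\]
\end{Theorem}

This bound has the same order as \eqref{credbound}, and the same constant when $B\to\infty$.

We finally return to the ambiguity set \eqref{ambi}. By Theorem \ref{nogo}, it can gain on SAA only if $I$ reaches a fixed fraction below $q$. The next theorem shows that such an interval can suffice, if the radius profile leads the adversary to pick the smallest weight.

\begin{Theorem}\label{profile}
Assume A1--A3 and $\kappa\to0$, with $X$ affine and $\varphi$ of type (L). Take $k=1$, the Euclidean ground norm, and
\[
I=[\lambda q,q],\qquad r(t)=C_0(q-t)/t,
\]
where $C_0$ is a sufficiently large constant. Uniformly in $\lambda\in(0,1]$, the minimizer $\z=(\x,a)$ of \eqref{J} satisfies $\theta(\z)=-\lambda q\bar G+o_P(\delta)$, and
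\[
\Reg(\x)\le\frac{q^2}2\big(\lambda^2V+(1-\lambda)^2U\big)+o_P(q^2V).
\]
\end{Theorem}

If $U=o(V)$, this shows that the factor $\lambda^2$ in Theorem \ref{nogo} is sharp. If $U$ and $V$ have the same order, then $\lambda=U/(U+V)$ attains \eqref{credbound}. The left end of $I$ thus acts as a credibility weight, and its best position lies far outside a confidence interval for $q$.

\subsection{Proofs of Results}

\subsubsection{Proof of Theorem \ref{cred}}

Let $\Sigma_G$ be the covariance matrix of $G_i$. By Lemma \ref{moments} i, it is dominated by the sum of two positive semidefinite matrices, one with trace $O(B^2)$ and the other with norm $O(1)$. Hence $g'\Sigma_Gg\le CB^4$ and ${\rm tr}\,\Sigma_G^2\le C(B^4+d)$. The statistic $\hat U$ is unbiased for $U$, with variance
\[
\frac4m\,g'\Sigma_Gg+\frac2{m(m-1)}\,{\rm tr}\,\Sigma_G^2 .
\]
Since $\|\bar G\|^2=\frac{m-1}m\hat U+m^{-2}\sum\|G_i\|^2$, we obtain from Lemma \ref{moments} ii that
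\begin{equation}\label{conc}
\begin{gathered}
\hat U=U+O_P\big(B^2/\sqrt m+\sqrt d/m\big),\qquad \bar G'g=U+O_P(B^2/\sqrt m),\\
\|\bar G\|^2=(U+V)(1+o_P(1)).
\end{gathered}
\end{equation}
Completing the square gives
\[
\|\hat Z\bar G-g\|^2=U-\frac{(\bar G'g)^2}{\|\bar G\|^2}+\frac{(\hat U_+-\bar G'g)^2}{\|\bar G\|^2}=\frac{UV}{U+V}+o_P(B^2),
\]
where we used $U\le CB^2$ and $V\ge cd/m\ge cB^2/K$. The projection in Step 4 cannot increase the distance to the feasible point $\theta^*=-qg+o(qB)$. Lemma \ref{regret} with $\eta=qB$ now gives \eqref{credbound}.

For \eqref{ratio}, pass to a subsequence on which $\kappa\to0$ or $B^2m/d\to0$. In the first case, Theorem \ref{nogo} shows that the infimum is $\frac12q^2V(1+o_P(1))$, and \eqref{credbound} gives the claim. In the second, the infimum has order $\delta^2$, while $\Reg(\xc)=O_P(q^2B^2)=o_P(\delta^2)$. The last assertion follows from $U/V\le CB^2m/d$. \qed

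\subsubsection{Proof of Theorem \ref{lower}}

Let $E_0$ consist of the vectors parallel to $X$ and orthogonal to $\x_0$. Its dimension is $d'\ge d-K-1$. The map $v\mapsto M(v,0)$ takes $E_0$ onto a subspace $E_1$, and both this map and its inverse $\iota:E_1\to E_0$ have bounded norm.

Let $y\sim N(0,1)$, let $\zeta$ be an independent standard normal vector in $E_1$, and put $\beta^2=\E\varphi'(y)^2$. For $\mu\in E_1$, let $P_S$ be the law of $\f+\xi$, where
\[
\f=-\varphi'(y)\,\iota(\mu)/\beta^2,\qquad \xi=-(y+a_0)\,\x_0/\|\x_0\|^2-\sigma\,\iota(\zeta)/\beta .
\]
Then $\z_0'\Y=y$ and $\x_0'\f=0$. Assumption A3 holds with $s\equiv1$, uniformly over $\|\mu\|\le2B$. Its last clause holds because $X$ is affine and the proof of Lemma \ref{regret} produces a minimizer.

Direct calculation gives $V=V_0(1+o(1))$ and $g=g_0+\mu$, where $g_0$ is bounded and does not depend on $\mu$. Take the prior $\mu\sim N(0,(B^2/d')\,{\rm Id})$ on $E_1$. The stated properties of $P_S$, $U$ and $V$ follow.

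The sample is equivalent to the pairs $\big(y_i,\ \varphi'(y_i)\mu/\beta^2+\sigma\zeta_i/\beta\big)$. The posterior law of $\mu$ is therefore Gaussian with covariance $\tau^2\,{\rm Id}$, where
\[
\tau^{-2}=\frac{d'}{B^2}+\sum_i\frac{\varphi'(y_i)^2}{\beta^2\sigma^2},\qquad\text{so that}\qquad d'\tau^2=\frac{B^2V_0}{B^2+V_0}\,(1+o_P(1)).
\]

The quantity $2Q(\hat\x)/q^2$ is the squared distance from $\mu$ to a line that is determined by the sample and has a nonrandom direction. Project on the part of $E_1$ orthogonal to that direction. A noncentral chi-squared variable is stochastically larger than a central one. So, given the sample, this squared distance stochastically dominates $\tau^2\chi^2_{d'-1}$. Hence $Q(\hat\x)\ge\frac12q^2d'\tau^2(1-o_P(1))$, a bound of order $q^2B^2$. Lemma \ref{regret} with $\eta=qB$, which holds uniformly over $\|\mu\|\le2B$, transfers this bound to $\Reg(\hat\x)$. \qed

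\subsubsection{Proof of Theorem \ref{profile}}

Let $\bar\varphi=\sup\varphi'$. Maximizing \eqref{pieces} over $(T_i)$, by moving a vanishing mass far away, gives $J=\max_{t\in I}J_t$, where
\[
J_t(\z)=(1-t)F_N(\z)+tF_{\hat P_S}(\z)+C_0\bar\varphi\,(q-t)\|\x\| .
\]
As in the argument for SAA, the minimizers of $J_{\lambda q}$ satisfy $\|\theta\|=O_P(\delta)$, uniformly in $\lambda$. On such a ball $F_N$ is bounded and $\|\x\|\ge1/(2K)$. By Lemma \ref{slopes}, $F_{\hat P_S}=F_S(\z_0)+o_P(1)$ there, and $F_S(\z_0)$ is bounded. For large $C_0$, with high probability $J_t$ therefore decreases in $t$ on this ball, so that $J=J_{\lambda q}$ there. Since $J\ge J_{\lambda q}$ everywhere, the two functions have the same minimizers.

As $X$ is affine, the first-order condition reads
\[
(1-\lambda q)M\nabla F_N(\z)+\frac{\lambda q}m\sum_i\hat u_iM\Y_i=O(q),\qquad \hat u_i\in\partial\varphi(y_i).
\]
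By Lemmas \ref{geometry} and \ref{slopes}, replacing $\hat u_i$ with $u_i$ changes the second term by $o_P(\delta)$. Thus $\theta=-\lambda q\bar G+o_P(\delta)$. By \eqref{conc},
\[
\|\lambda\bar G-g\|^2=\lambda^2V+(1-\lambda)^2U+o_P(V).
\]
Lemma \ref{regret} completes the proof. \qed

\section{A Worked Example}

Consider the long-only mean-variance problem with the Euclidean ground norm. Let $P_N=N(\mathbf 0,\Sigma)$, where $\Sigma$ is diagonal with entries $1+j/d$. Let stress multiply all volatilities by a fixed $\sigma>1$, so that $P_S=N(\mathbf 0,\sigma^2\Sigma)$. Assume A1 with $\kappa$ fixed.

Here $\x_0$ has weights proportional to $1/(1+j/d)$, and $a_0=-\gamma/2$. The point $\z_0$ is optimal in both regimes, so $U=0$. Assumptions A2 and A3 hold with $s=1$, $\f=\mathbf 0$ and $B=1$, and A4 holds by Proposition \ref{generic}. Since $l_i\to\gamma\sigma^2/2$ in probability, Theorem \ref{nogo} shows that SAA and the best Wasserstein portfolio with $\lambda\to1$ both have regret
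\[
\frac q\gamma\cdot\frac{\kappa\sigma^2}{(1+\kappa\sigma^2)^2}\Big(\sigma^2\x_0'\Sigma\x_0+\frac{\gamma^2}4\Big)(1+o_P(1)).
\]
All of this is overfitting, because the stress regime calls for no change in the portfolio. Algorithm \ref{algo} detects this from the data, and its regret is $o_P(q^2)$.

\section{Conclusion}

We studied portfolios of many assets with a known normal regime and a rare stress regime of moderate severity. Under A1--A4, with the stress weight pinned down, a Wasserstein ball around the stress sample gives no leading-order protection against overfitting. The gain available in this setting comes from reducing the weight of that sample. A credibility factor does this, and with short sales it attains the minimax bound in the sense of Theorem \ref{lower}.

Our results are asymptotic and concern sampling error only. They do not assess the ball as a safeguard against a change of distribution, or as a way to certify capital. They are also consistent with the simulation of \citet{SW}, which has about thirty stress observations for ten assets and so lies outside our regime. We have not treated $m$ comparable to $d$, crash factors that violate \eqref{B}, or optima on the boundary of the feasible set. It remains open when a positive radius gives a leading-order gain in those cases.

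\section{Appendix}

\subsection{Some theorems used in Section 2}

\begin{Theorem}[Minimax theorem, \citet{Fan}]\label{fan}
Let $\mathcal B\subset\Real^n$ be compact and convex, and let $\mathcal F$ be a family of continuous convex functions on $\mathcal B$. Then
\[
\min_{\z\in\mathcal B}\ \sup_{f\in\mathcal F}f(\z)=\sup_{f\in{\rm conv}\,\mathcal F}\ \min_{\z\in\mathcal B}f(\z),
\]
where ${\rm conv}\,\mathcal F$ is the set of finite convex combinations of members of $\mathcal F$.
\end{Theorem}

\begin{Theorem}[Talagrand's comparison inequality, Corollary 8.6.3 in \citet{Vershynin}]\label{talagrand}
Let $(Z_v)_{v\in T}$ be a centered process on $T\subset\Real^n$. Suppose that $Z_v-Z_{v_1}$ has sub-Gaussian norm at most $K_1\|v-v_1\|$ for all $v,v_1\in T$. Then $\E\sup_{v\in T}Z_v\le CK_1w(T)$ for an absolute constant $C$.
\end{Theorem}

We also use two standard Gaussian facts from the same book. A $1$-Lipschitz function of a standard normal vector differs from its mean by a variable of bounded sub-Gaussian norm. For every matrix $A$, we have $w(AT)\le\|A\|\,w(T)$.

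\end{document}
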